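# Learning Entropy-Regularized Zero-Sum Markov Games without the Opponent's Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic policy extragradient algorithm of Chen, Ma and Zhou is designed to have private updates, yet its value update contains the entropy of the opponent's policy, which a player does not observe. We ask whether the players can do without this term. First, we show that they can measure it from rewards, by exploring just enough to lose their own regularization cost. This gives a symmetric, payoff-based algorithm that reaches regularized duality gap $\epsilon$ at temperature $\tau$ from $\widetilde{\mathcal O}\big(\frac{A}{\mu_{\min}\tau(1-\gamma)\epsilon}\big)$ Markovian samples when the mixing time is bounded. Here $A$ is the number of actions, $\mu_{\min}$ bounds the stationary state probabilities from below, and $\gamma$ is the discount factor. A matching lower bound holds even for centralized algorithms. Second, we show that the term cannot simply be deleted. If each player counts only its own entropy, finding an equilibrium is PPAD-hard, even to within a constant fraction of the trivially attainable accuracy $\tau\ln A/(1-\gamma)$. For turn-based games with many actions, the transition from linear convergence to hardness occurs at $\gamma\ln A=2$.

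## 1 Introduction

Entropy regularization makes a zero-sum Markov game smooth while keeping it zero-sum: each player receives a bonus for its own entropy and pays for that of its opponent. The regularized game has a unique solution, the quantal response equilibrium (QRE), which policy extragradient finds at a linear rate (Cen et al., 2021). Chen, Ma and Zhou (2022) developed a sample-based version, stochastic policy extragradient (SPE), intended for players who disclose neither actions nor policies.

The policy steps of SPE meet this requirement. Its value step, equation (12) of that paper, adds $\tau\mathcal H(\pi^{(1)}(s))-\tau\mathcal H(\pi^{(2)}(s))$ to an average of observed quantities. Each player must therefore be told one number per state about the other's policy. In a matrix game this number would not matter. In a Markov game it changes which states are worth visiting. This raises the following question.

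- **Q:** *Can two players who see only states, rewards and their own actions learn the QRE as efficiently as a central learner? And what happens if they just ignore the entropy that they cannot see?*

### 1.1 Our Contributions

- **The missing entropy can be measured.** We write the regularized value of a matrix game as a fixed linear combination of three ordinary expected payoffs. The resulting algorithm learns the QRE from one trajectory, with no side channel or shared randomness (Theorem 1). Its error decays as $1/n$ in the batch size $n$. The bound for SPE decays as $n^{-2/3}$ and assumes that entropies are exchanged.
- **The sample complexity is optimal** in $A,\mu_{\min},\tau,\epsilon$ and $1-\gamma$ simultaneously, up to logarithms and a power of the mixing time (Theorem 2).
- **Ignoring the entropy is intractable.** The equilibrium sought by two independent soft Q-learners is PPAD-hard to approximate, although the rewards are zero-sum (Theorem 3). We determine the order of the best attainable accuracy and, for turn-based games, the asymptotic threshold in the discount factor (Theorem 4).

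### 1.2 Other related work

**Regularized games.** Cen et al. (2021, 2023) and Zeng et al. (2022) use exact values or gradients. Nayak et al. (2025) and C. Chen et al. (2026) study KL-regularized games online and offline, with a learner who sees both actions and holds both policies. To our knowledge, no earlier payoff-based algorithm has a guarantee for the QRE of a Markov game at fixed $\tau$.

**Payoff-based learning.** Wei et al. (2021), Sayin et al. (2021), Cai et al. (2023), Z. Chen et al. (2023) and Zhang (2026) target the unregularized game, and treat regularization, where they use it, as a bias. Running a bandit learner at each state to avoid joint actions is familiar from V-learning (Jin et al., 2024) and Li et al. (2022).

**Hardness.** Stationary equilibria of general-sum turn-based games are PPAD-hard (Daskalakis et al., 2022; Jin et al., 2022). Hansen and Nie (2025) derive this from Pure-Circuit (Deligkas et al., 2022), which is also our starting point. In our games the rewards are zero-sum, so any common interest must come from entropy. For one agent, Asadi and Littman (2017) showed that a softmax backup without an entropy term can have several fixed points.

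## 2 Background of Markov Game and Entropy Regularization

A game has a finite state space $\mathcal S$, $A\ge2$ actions per player, a kernel $\mathcal P$, rewards $R\in[0,1]$ and a discount $\gamma\in(0,1)$. Player 1 maximizes and player 2 minimizes. For stationary policies $\pi=(\pi^{(1)},\pi^{(2)})$ and $\tau\in(0,1]$, the regularized value and duality gap are

$$V^{(\tau)}_\pi(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\big[R_t+\tau\mathcal H(\pi^{(1)}(s_t))-\tau\mathcal H(\pi^{(2)}(s_t))\big],$$

$$D^{(\tau)}(\pi)=\max_s\Big(\max_{\pi'}V^{(\tau)}_{\pi',\pi^{(2)}}(s)-\min_{\pi'}V^{(\tau)}_{\pi^{(1)},\pi'}(s)\Big).$$

Write $u$ for the uniform distribution on actions, $\sigma$ for the softmax map, $\mathrm{sp}(v)=\max v-\min v$, and $L=\ln A/(1-\gamma)$.

For a matrix $Q$, let $f(x,y)=x^\top Qy+\tau\mathcal H(x)-\tau\mathcal H(y)$, with saddle value $\mathrm{val}(Q)$. The gap of a pair $(x,y)$ is

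$$\mathrm{gap}_Q(x,y)=\max_{x'}f(x',y)-\min_{y'}f(x,y')=\tau\mathrm{KL}\big(x\|\sigma(Qy/\tau)\big)+\tau\mathrm{KL}\big(y\|\sigma(-Q^\top x/\tau)\big).\tag{1}$$

Put $Q_V=R+\gamma\mathcal PV$ and $(\mathcal TV)(s)=\mathrm{val}(Q_V(s))$. The operator $\mathcal T$ is a $\gamma$-contraction, and its fixed point $V^*$ is the value of the QRE (Cen et al., 2021).

An algorithm is *payoff-based* if each player uses only the states, the rewards, its own actions and its own random bits.

## 3 A Payoff-Based Algorithm for Entropy-Regularized Markov Game

### 3.1 Measuring the regularized value

SPE explores with smoothed policies $(1-\epsilon')\pi+\epsilon'u$ and keeps $\epsilon'$ small to limit the resulting loss. We instead choose $\epsilon'$ so that this loss equals the regularization cost. For a payoff vector $q$ and $x=\sigma(q/\tau)$, define

$$\mathrm{probe}(q)=(1-\epsilon')x+\epsilon'u,\qquad\epsilon'=\frac{\mathrm{KL}(x\|u)}{\mathrm{KL}(x\|u)+\mathrm{KL}(u\|x)},$$

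with $\epsilon'=0$ if $x=u$. Since $\langle x-u,q\rangle=\tau\mathrm{KL}(x\|u)+\tau\mathrm{KL}(u\|x)$,

$$\langle\mathrm{probe}(q),q\rangle=\langle x,q\rangle-\tau\mathrm{KL}(x\|u)=\tau\ln\Big(\frac1A\sum_ae^{q_a/\tau}\Big)=:F(q).\tag{2}$$

Suppose that each player independently switches from its current policy to its probe with probability $p$. Let $Y_p$ be the mean payoff. Lemma 2 shows that $4Y_{1/2}-2Y_0-Y_1$ is within the current gap of $\mathrm{val}(Q)$. Both players can estimate this number from what they observe.

### 3.2 The algorithm

Fix a batch size $n$ and a parameter $h\ge1$, and put $B=4h$. Given a vector $V$, each transition yields the target $Y=R+\gamma(V(s')-\min V)$. Set $Y^{(1)}=Y$ and $Y^{(2)}=-Y$.

In **Sweep**$(V)$, player $m$ runs the following routine separately at every state, during the next $5n$ visits to that state. At states that have finished, it plays $u$ until all states have finished.

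1. Set $S_0=0$. For $t=1,\dots,n$, let $\pi_t=\sigma\big(S_{t-1}/(\tau t+5AB)\big)$. At one visit play $a\sim(\pi_t+u)/2$ and observe $Y$. At the next visit play $a'\sim u$ and observe $Y'$. Set
$$g_t=\frac{4Y^{(m)}}{\pi_t(a)+1/A}e_a-AY'^{(m)}e_{a'},\qquad S_t=S_{t-1}+g_t.$$
2. Let $\bar\pi=\frac1n\sum_t\pi_t$ and $\tilde\pi=\mathrm{probe}(S_n/n)$. For each $p\in\{0,\frac12,1\}$, play $(1-p)\bar\pi+p\tilde\pi$ at $n$ visits, and let $\widehat Y_p$ be the average of the targets $Y$.
3. Return $\bar\pi$ and $\hat v=4\widehat Y_{1/2}-2\widehat Y_0-\widehat Y_1$.

**Algorithm 1** Value iteration with probes

```
Initialize V = 0 and α = 1/(8h).
for epochs k = 1, ..., K do
    V̄ = V
    repeat ⌈16h⌉ times:
        obtain v̂ from Sweep(V)
        V = α V̄ + (1 − α) v̂
Output: the policies returned by one further Sweep(V).
```

The visit counts and $\hat v$ depend only on states and rewards. The players therefore stay synchronized and hold the same $V$.

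## 4 Finite-Time Analysis

We use the two assumptions of Chen, Ma and Zhou (2022).

**Assumption 1.** *Every stationary policy pair induces an irreducible chain whose stationary probabilities are at least $\mu_{\min}$.*

**Assumption 2.** *Under every stationary policy pair and from every state, the chain is within total variation distance $1/4$ of stationarity after $t_{\rm mix}$ steps.*

Let $h=\min\{2t_{\rm mix},1/(1-\gamma)\}$.

**Theorem 1** (Sample complexity). *Let $\epsilon\le\tau/(1-\gamma)$ and $\delta\in(0,1)$. Run Algorithm 1 with the parameters $n,K$ of Appendix C. With probability at least $1-\delta$, its output satisfies $D^{(\tau)}\le\epsilon$ and the number of samples is*
$$\widetilde{\mathcal O}\Big(\frac{Ah^5}{\mu_{\min}\tau(1-\gamma)\epsilon}+\frac{h\,t_{\rm mix}}{\mu_{\min}}\Big).$$

**Theorem 2** (Lower bound). *There is a universal $c>0$ with the following property. Let $A$ be even, $\gamma\ge7/8$, $t_{\rm mix}\ge8$, $\mu_{\min}\le1/3$ and $\epsilon\le c\tau/(1-\gamma)$. Suppose a centralized algorithm uses $N$ samples and achieves $D^{(\tau)}\le\epsilon$ with probability at least $2/3$ in every game satisfying Assumptions 1 and 2. Then*
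$$N\ge\frac{cAh}{\mu_{\min}\tau(1-\gamma)\epsilon}.$$

The bounds match up to logarithms when $t_{\rm mix}$ is bounded. We do not determine the optimal power of $h$.

For the unregularized game, use $|D^{(\tau)}-D^{(0)}|\le2\tau L$ (Chen, Ma and Zhou, 2022, Lemma 6). Given $\epsilon\le1/(1-\gamma)$, apply Theorem 1 with $\tau=\epsilon/(4L)$ and accuracy $\tau/(1-\gamma)$. This gives $D^{(0)}\le\epsilon$. For bounded $t_{\rm mix}$, the factor $\epsilon^{-5.5}(1-\gamma)^{-13.5}$ of SPE becomes $\epsilon^{-2}(1-\gamma)^{-2}$. Our output is a stationary policy averaged over the last sweep, so this is not a last-iterate guarantee like that of Zhang (2026).

**Remark 1.** Theorem 1 has to be a statement about self-play. If player 2's actions have no effect, player 1's observations do not depend on $\pi^{(2)}$. Its best response for $V^{(\tau)}$ still can, because it favors states where $\pi^{(2)}$ has low entropy. Hence no payoff-based algorithm learns the regularized best response to every stationary opponent. Also, the probes do not keep the entropy secret. They remove the need to report it.

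**Technical ingredients.** The weights in $g_t$ cancel the opponent's exploration exactly. This permits a constant exploration rate and removes the bias–variance trade-off behind the exponent $2/3$ of SPE. The probe is inspired by the recovery of free energies from mean energies (Kirkwood, 1935), and is a form of communication through play (cf. Daskalakis et al., 2011). We also borrow the self-bounding martingale argument of Kakade and Tewari (2008) and the anchoring idea of Halpern (1967).

## 5 Hardness of Ignoring the Opponent's Entropy

Set $R^{(1)}=R$ and $R^{(2)}=1-R$; the added constant affects no policy. If each player deletes the opponent's entropy from its value, the objectives and the equilibrium gap become

$$U^{(m)}_\pi(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\big[R^{(m)}_t+\tau\mathcal H(\pi^{(m)}(s_t))\big],\qquad G(\pi)=\max_{m,s}\big(W^{(m)}(s)-U^{(m)}_\pi(s)\big).$$

Here $W^{(m)}$ is the maximum of $U^{(m)}$ over player $m$'s policy, with the opponent's policy fixed. A game is *turn-based* if, at each state, rewards and transitions depend on only one player's action.

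**Theorem 3** (Hardness). *There is a universal $c>0$ with the following property. Fix $A,\gamma,\tau$. Finding $\pi$ with $G(\pi)\le\epsilon$ in turn-based zero-sum games is PPAD-hard in each of these cases:*

*(a) $\gamma\ln(A-1)>2$, $\tau\ln A\le1$, and $\epsilon>0$ is a sufficiently small constant depending on $A,\gamma,\tau$;*

*(b) $\gamma\ge1/2$, $L\ge1/c$, $\tau\ln A\le c$, and $\epsilon=c\tau L$.*

*Hardness holds even when $t_{\rm mix}=\mathcal O(1)$ and $\mu_{\min}=\Omega(1/|\mathcal S|)$, with constants depending on $A,\gamma,\tau$.*

**Theorem 4** (Converses). *(a) If $\gamma(5+L)\le2$, every turn-based game has exactly one pair with $G=0$, and the players' joint soft value iteration, started at zero, converges linearly to its values. (b) In every game, $G\le D^{(\tau)}+\tau L$.*

Parts (a) place the transition at $\gamma\ln A=2+o(1)$ as $A\to\infty$. Parts (b), which also cover $A=2$, show that the QRE approximates the own-entropy equilibrium as well as any efficient algorithm can in the worst case, up to a universal factor, unless PPAD is solvable in polynomial time.

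## 6 Conclusion

The opponent's entropy is the one quantity in SPE that a player cannot observe. Deleting it turns a contraction into a PPAD-hard problem. Measuring it through rewards attains the centralized sample complexity for bounded mixing time. The optimal dependence on the mixing time, and the exact hardness threshold for simultaneous-move games, remain open.

# Appendix

Below, $C$ is a universal constant that may change from line to line. We use the following form of Freedman's (1975) inequality. For martingale differences $|X_t|\le b$ and a fixed $\lambda\in(0,1/b]$, with probability at least $1-e^{-\iota}$,

$$\textstyle\sum_tX_t\le\lambda\sum_t\mathbb E_{t-1}X_t^2+\iota/\lambda.\tag{3}$$

Taking $\lambda=1/b$ shows that adapted variables $Z_t\in[0,b]$ satisfy, with the same probability,

$$\textstyle\sum_tZ_t\le2\sum_t\mathbb E_{t-1}Z_t+b\iota.\tag{4}$$

## A Analysis of the Routine for Entropy-Regularized Matrix Game

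Fix a sweep and a state $s$, and condition on the history before the sweep. Assume that the targets lie in $[0,B]$. Visits to $s$ are stopping times. So, given the past and the two actions, a target has as its mean the corresponding entry of $Q=Q_V(s)-\gamma\min V$.

Write $x$ and $y$ for the policies of the two players. Assume $\iota\ge\ln(en)$ and $n\ge A\iota$, and put $\nu=B\sqrt{A\iota/n}$.

**Lemma 1.** *With probability at least $1-(4A+3)e^{-\iota}$,*
$$\mathrm{gap}_Q(\bar x,\bar y)\le C\nu^2/\tau,\qquad\|S_n^{(1)}/n-Q\bar y\|_\infty+\|S_n^{(2)}/n+Q^\top\bar x\|_\infty\le C\nu.$$

*Proof.* For player 1, $\mathbb E_{t-1}g_t=2Q\frac{y_t+u}2-Qu=Qy_t$. For player 2 the mean is $-Q^\top x_t$. In both cases $\|g_t\|_\infty\le5AB$. The two terms of $g_t$ have opposite signs, so $\mathbb E_{t-1}g_t(a)^2\le8AB^2+AB^2=9AB^2$.

Let $\xi_t\in\mathbb R^{2A}$ collect both centered estimates, so that $\|\xi_t\|_\infty\le6AB$. Apply (3) to each coordinate and sign with $\lambda=\sqrt{\iota/(An)}/(6B)$. This gives $\|\sum_t\xi_t\|_\infty\le Cn\nu$, which is the second claim.

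Next we bound the regret. Let $b_t=\tau t+5AB$ and $F_t(S)=\max_x\{\langle x,S\rangle-b_t\mathrm{KL}(x\|u)\}$. The maximizer for $F_t(S_{t-1})$ is $x_t$, so
$$F_t(S_{t-1})\le F_{t-1}(S_{t-1})-\tau\mathrm{KL}(x_t\|u).$$
Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$F_t(S_t)-F_t(S_{t-1})=b_t\ln\sum_ax_t(a)e^{g_t(a)/b_t}\le\langle x_t,g_t\rangle+Z_t,\qquad Z_t=\frac{\sum_ax_t(a)g_t(a)^2}{b_t}.$$
Here $Z_t\le5AB$ and $\mathbb E_{t-1}Z_t\le9AB^2/(\tau t)$. Summing and using (4) and $\tau\le1\le B$, we get for all $x$
$$\sum_t\big[\langle x-x_t,g_t\rangle+\tau\mathcal H(x)-\tau\mathcal H(x_t)\big]\le5AB\ln A+\sum_tZ_t\le Cn\nu^2/\tau.$$

Add the same inequality for player 2. Write $z=(x,y)$, let $z^*$ be the saddle point of $f$, and put $X=\sum_t\langle z_t-z^*,\xi_t\rangle$. Then for all $z$,
$$\sum_t\big[f(x,y_t)-f(x_t,y)\big]\le Cn\nu^2/\tau+X+Cn\nu\|z-z^*\|_1.\tag{5}$$

At $z=z^*$ the left side equals $E:=\tau\sum_t\mathrm{KL}(z_t\|z^*)$, where the divergence of a pair is the sum of its two divergences. By Minkowski's and Pinsker's inequalities,
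$$\mathbb E_{t-1}\langle z_t-z^*,\xi_t\rangle^2\le9AB^2\|z_t-z^*\|_1^2\le36AB^2\,\mathrm{KL}(z_t\|z^*).$$
The increments of $X$ are bounded by $24AB$. Thus (3) with $\lambda=\tau/(72AB^2)$ gives $X\le E/2+72n\nu^2/\tau$. Combined with (5) at $z^*$, this yields $X\le Cn\nu^2/\tau$.

Since $f$ is concave–convex, (5) now implies
$$\Gamma(z):=f(x,\bar y)-f(\bar x,y)\le C\nu^2/\tau+C\nu\|z-z^*\|_1.$$
Let $z^\dagger$ maximize $\Gamma$, so that $\Gamma(z^\dagger)$ is the gap. As $\Gamma(z^*)\ge0$,
$$\Gamma(z^\dagger)\ge\Gamma(z^\dagger)-\Gamma(z^*)=\tau\mathrm{KL}(z^*\|z^\dagger)\ge\tfrac\tau4\|z^\dagger-z^*\|_1^2.$$
Hence $\Gamma(z^\dagger)\le C\nu^2/\tau+C\nu\sqrt{\Gamma(z^\dagger)/\tau}$, which gives the first claim. □

**Lemma 2.** *With probability at least $1-(4A+9)e^{-\iota}$, the conclusions of Lemma 1 hold and $|\hat v-\mathrm{val}(Q)|\le C(\nu+\nu^2/\tau)$.*

*Proof.* By the Azuma–Hoeffding inequality, all three $\widehat Y_p$ are within $\nu$ of their means, except with probability $6e^{-\iota}$. The corresponding combination of means is
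$$(\bar x+\tilde x)^\top Q(\bar y+\tilde y)-2\bar x^\top Q\bar y-\tilde x^\top Q\tilde y=\tilde x^\top Q\bar y+\bar x^\top Q\tilde y-\bar x^\top Q\bar y.$$
The function $F$ is $1$-Lipschitz in the supremum norm. By (2) and Lemma 1, the last expression is therefore within $C\nu$ of
$$F(Q\bar y)-F(-Q^\top\bar x)-\bar x^\top Q\bar y=\max_xf(x,\bar y)+\min_yf(\bar x,y)-f(\bar x,\bar y).$$
The equality holds because the entropies of $\bar x$ and $\bar y$ cancel on the right. The right side and $\mathrm{val}(Q)$ both lie in $[\min_yf(\bar x,y),\max_xf(x,\bar y)]$, an interval whose length is the gap. □

## B Properties of the Bellman Operator, the Duality Gap and the Trajectory

Let $P$ be the transition matrix of a stationary pair. Assumption 2 gives $\mathrm{sp}(P^{t_{\rm mix}}v)\le\frac12\mathrm{sp}(v)$. Consequently
$$\mathrm{sp}\big((I-\gamma P)^{-1}v\big)\le h\,\mathrm{sp}(v),\qquad\mathrm{sp}(v)\le2t_{\rm mix}\,\mathrm{sp}(v-Pv).\tag{6}$$

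**Lemma 3.** *The operator $\mathcal T$ is nonexpansive for $\mathrm{sp}$. Moreover, $\mathrm{sp}(V-V^*)\le h\,\mathrm{sp}(V-\mathcal TV)$ for all $V$, and $\mathrm{sp}(V^*)\le h$.*

*Proof.* Let $(x,y)$ and $(x',y')$ be the saddle points for $Q_V(s)$ and $Q_{V'}(s)$, and let $\Delta=Q_V(s)-Q_{V'}(s)$. Then
$$x'^\top\Delta y\le(\mathcal TV-\mathcal TV')(s)\le x^\top\Delta y'.$$
By the intermediate value theorem at each state, $\mathcal TV-\mathcal TV'=\gamma P(V-V')$ for some stationary pair. This proves nonexpansiveness. With $V'=V^*$ it gives $(I-\gamma P)(V-V^*)=V-\mathcal TV$, and (6) applies. For the last claim take $V=0$. Either player can play $u$, so $\mathcal T0$ takes values in $[0,1]$. □

**Lemma 4.** *If $\mathrm{sp}(V-V^*)\le d$ and $\mathrm{gap}_{Q_V(s)}(\pi(s))\le g$ for all $s$, then $D^{(\tau)}(\pi)\le(4g+d^2/\tau)/(1-\gamma)$.*

*Proof.* For a distribution $x$ and vectors $\theta,v$, Hoeffding's lemma and Pinsker's inequality give
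$$\mathrm{KL}(x\|\sigma(\theta+v))\le\mathrm{KL}(x\|\sigma(\theta))+\langle\sigma(\theta)-x,v\rangle+\tfrac18\mathrm{sp}(v)^2\le2\mathrm{KL}(x\|\sigma(\theta))+\tfrac14\mathrm{sp}(v)^2.$$
By (1), the gap of $\pi(s)$ for $Q_{V^*}(s)$ is thus at most $g^*=2g+d^2/(2\tau)$.

We finish as in Lemma 5 of Chen, Ma and Zhou (2022). The best-response operator against $\pi^{(2)}$ is a monotone $\gamma$-contraction that maps $V^*$ to at most $V^*+g^*$. Its fixed point is therefore at most $V^*+g^*/(1-\gamma)$. The other player is symmetric. □

**Lemma 5.** *With probability at least $1-|\mathcal S|(5n+1)e^{-\iota}$, a sweep lasts at most $C(n+t_{\rm mix}\iota^2)/\mu_{\min}$ steps.*

*Proof.* Fix $s$. For a stationary pair with stationary distribution $\mu$, let $g$ be the vector of expected hitting times of $s$, with $g(s)=0$. Kac's formula gives $g-Pg=\mathbf 1-e_s/\mu(s)$. Hence $g\le T:=2t_{\rm mix}/\mu_{\min}$ by (6).

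Policy iteration over deterministic pairs, maximizing the hitting time, ends at a pair with $g(s')\ge1+\mathcal Pg(s',a,b)$ for all $s'\ne s$ and all $a,b$. Also, $1+\mathcal Pg(s,a,b)$ is the mean return time of a deterministic pair, so it is at most $1/\mu_{\min}$. By optional stopping, the following holds under any history-dependent play: the expected wait for the next visit to $s$ is at most $T$, and at most $1/\mu_{\min}$ when starting from $s$.

Iterating Markov's inequality shows that each of the $5n$ waits exceeds $b=\lceil eT\rceil\lceil\iota\rceil$ with probability at most $e^{-\iota}$. Apply (4) to the waits truncated at $b$, and take a union bound over $s$. □

## C Proof of Theorem 1

Choose a large universal $C_0$, and then a large universal $C_1$. Set
$$\iota=C_1\ln\frac{|\mathcal S|Ah}{\delta\tau(1-\gamma)\epsilon},\qquad n=\Big\lceil\frac{C_0Ah^4\iota}{\tau(1-\gamma)\epsilon}\Big\rceil,\qquad K=\lceil\log_2(1/\nu)\rceil.$$
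Then $\iota\ge\ln(en)$, $n\ge A\iota$, and
$$\nu^2\le\frac{16\tau(1-\gamma)\epsilon}{C_0h^2}\le\frac{16\tau^2}{C_0}.$$
The failure probabilities in Lemmas 2 and 5, summed over all states and sweeps, are at most $\delta$. We work outside these events.

Whenever $\mathrm{sp}(V)\le3h$, the targets lie in $[0,B]$. Lemma 2 then gives $\mathrm{sp}(\hat v-\mathcal TV)\le\rho:=C\nu\le1/32$.

Consider an epoch with anchor $\bar V$ and $d=\mathrm{sp}(\bar V-V^*)\le h$. Let $V_\alpha$ be the fixed point of $V\mapsto\alpha\bar V+(1-\alpha)\mathcal TV$. Nonexpansiveness gives $\mathrm{sp}(V_\alpha-V^*)\le d$. So $V_\alpha-\mathcal TV_\alpha=\alpha(\bar V-\mathcal TV_\alpha)$ has span at most $2\alpha d$. Lemma 3 then improves the bound to $\mathrm{sp}(V_\alpha-V^*)\le d/4$.

By induction, the $j$-th iterate of the epoch satisfies
$$\mathrm{sp}(V_j-V_\alpha)\le\tfrac54(1-\alpha)^jd+8h\rho.$$
Indeed, this bound implies $\mathrm{sp}(V_j-V^*)\le2h$ and $\mathrm{sp}(V_j)\le3h$, so the next sweep is again accurate. At $j=\lceil16h\rceil$ we obtain $\mathrm{sp}(V_j-V^*)\le d/2+8h\rho\le h$.

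The first anchor has $d\le h$ by Lemma 3. After $K$ epochs, therefore, $\mathrm{sp}(V-V^*)\le2^{-K}h+16h\rho\le Ch\nu$. Lemmas 1 and 4, applied to the final sweep, give
$$D^{(\tau)}\le\frac{Ch^2\nu^2}{\tau(1-\gamma)}\le\epsilon.$$
There are $\mathcal O(hK)$ sweeps, and Lemma 5 bounds the length of each. □

## D Proof of Theorem 2

Let $k=\lfloor1/(3\mu_{\min})\rfloor$, $t=\min\{t_{\rm mix},1/(1-\gamma)\}$ and $p=2/t\le1/4$. Put $\kappa_0=50\sqrt{(1-\gamma)\epsilon/\tau}$ and $\eta=5p\tau\kappa_0$. For small $c$ we have $\kappa_0\le1/10$, so $\eta\le p/2$.

**The games.** There are $k$ good states with reward 1 and $k$ bad states with reward 0. Player 2 has no effect. Each transition selects a class and then a uniform state in that class. A bad state switches class with probability $p$. At a good state $s$, actions $2j-1$ and $2j$ switch with probabilities $p-\eta\omega_{sj}$ and $p+\eta\omega_{sj}$. The $d=kA/2$ signs $\omega_{sj}$ are unknown.

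Under any stationary pair, from time 1 on, the class is a two-state chain whose switching probabilities are $p$ and a number in $[p/2,3p/2]$. Every stationary state probability is thus at least $1/(3k)$. The distance to stationarity at time $t_{\rm mix}$ is at most $(1-p)^{t-1}<1/4$. Both assumptions hold.

**A small gap identifies the signs.** The operator $\mathcal T$ preserves functions that are constant on classes, so $V^*$ is such a function. Its good-minus-bad difference $\Delta$ solves
$$(1-\gamma+2\gamma p)\Delta=1+\tau\ln\cosh\kappa,\qquad\kappa=\gamma\eta\Delta/\tau.$$
Since $1-\gamma\le p/2$, we get $\Delta\ge2/(5p)$ and $\kappa\ge\kappa_0$. The QRE policy $x^*$ satisfies $x^*(2j-1|s)-x^*(2j|s)=\frac2A\omega_{sj}\tanh\kappa$.

Given the output policy $x$, estimate $\omega_{sj}$ by the sign of the same difference for $x$. Let $\phi_s$ be the fraction of errors at a good state $s$, and let $\phi$ be their average. Then $\|x(s)-x^*(s)\|_1\ge\phi_s\tanh\kappa$. For every $s_0$, the Bellman equation gives
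$$D^{(\tau)}\ge V^*(s_0)-V^{(\tau)}_{x,u}(s_0)=\tau\,\mathbb E_{s_0}\sum_{i\ge0}\gamma^i\,\mathrm{KL}\big(x(s_i)\|x^*(s_i)\big).$$
Average over the stationary distribution of $x$, and apply the inequalities of Pinsker and Jensen. This yields $D^{(\tau)}\ge\tau\phi^2\tanh^2\kappa/(6(1-\gamma))$. As $\tanh\kappa\ge\kappa_0/2$, the gap exceeds $\epsilon$ whenever $\phi\ge1/10$.

**The signs are hard to identify.** We use Assouad's argument. Flipping one sign changes the law of the data by a KL divergence of at most $16\eta^2/p$ times the expected number of uses of that action pair at that state. Averaged over the $d$ signs, this is at most $16\eta^2N/(pd)$. For uniform $\omega$, Pinsker's and Jensen's inequalities give
$$\mathbb E\phi\ge\tfrac12\Big(1-\sqrt{8\eta^2N/(pd)}\Big).$$
If $N\le pd/(800\eta^2)$, then $\mathbb E\phi\ge0.45$, so $\mathbb P(\phi\ge1/10)>1/3$ for some $\omega$. Hence
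$$N>\frac{pd}{800\eta^2}=\Omega\Big(\frac{kAt}{\tau(1-\gamma)\epsilon}\Big).$$
Finally, $t\ge h/2$ and $k\ge1/(6\mu_{\min})$. □

## E Proof of Theorem 3

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Each node is the output of exactly one gate and must be given a value in $\{0,1,\bot\}$.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is a bit, and both outputs equal the input if the input is a bit.

Fix a pair $\pi$ with $G(\pi)\le\epsilon_0$. Let $q^{(m)}(s,a)$ be the mean of $R^{(m)}+\gamma W^{(m)}(s')$ when $m$ plays $a$ against the opponent's policy. The soft Bellman equation and $U_\pi^{(m)}\le W^{(m)}$ give
$$W^{(m)}(s)=\tau\ln\sum_ae^{q^{(m)}(s,a)/\tau},\qquad\mathrm{KL}\big(\pi^{(m)}(s)\,\|\,\sigma(q^{(m)}(s)/\tau)\big)\le\epsilon_0/\tau.\tag{7}$$

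**Wires.** A *wire* is a pair $w=(w^+,w^-)$ of distributions on states. Its signal to player $m$ is
$$z^{(m)}(w)=\frac\gamma{2\tau}\langle w^+-w^-,W^{(m)}\rangle.$$
Mixing wires averages their signals, and swapping $w^+$ with $w^-$ negates them. A wire with $w^+=w^-$ has zero signals. Two absorbing states with rewards 1 and 0 form a *reference wire*, with $z^{(1)}=-z^{(2)}=z_0:=\gamma/(2\tau(1-\gamma))$.

**Relays.** Let $\ell=\ln(A-1)$ and $\theta\in[0,1)$. A *relay* for player $m$, whose opponent we call $m'$, has an input wire $w$ and four new states on which $m'$ has no effect.

- The absorbing state $o_1$ pays $m$ the constant $r=\tau\ln\big((e^{1/\tau}+A-1)/A\big)\in[0,1]$.
- The absorbing state $o_2$ pays $m$ reward 1 for action 1, and 0 otherwise.
- At $s^\pm$, actions $2,\dots,A$ pay $m$ nothing and lead to $(1-\theta)w^\pm+\theta o_1$. Action 1 pays $m$ the amount $\tau\ell\le1$ and leads to $(1-\theta)w^\mp+\theta o_2$.

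The output wire is $(s^+,s^-)$. Define
$$\chi^\pm=\pm\big(1-2\pi^{(m)}(1|s^\pm)\big),\qquad\beta=\frac{\pi^{(m)}(1|o_2)-r}\tau,\qquad\Lambda=\ell+\frac{\gamma\theta\beta}{1-\gamma}.$$

**Lemma 6.** *The output of a relay satisfies*
$$z^{(m)}_{\rm out}=0,\qquad z^{(m')}_{\rm out}=\frac{\gamma\Lambda}2\cdot\frac{\chi^++\chi^-}2+\gamma(1-\theta)z^{(m')}(w)\,\frac{\chi^+-\chi^-}2.$$
*The softmax policy in (7) has $\chi^\pm=\tanh\big((1-\theta)z^{(m)}(w)\big)$.*

*Proof.* The choice of $r$ makes $W^{(m)}(o_1)=W^{(m)}(o_2)$. Let $\zeta=(1-\theta)z^{(m)}(w)$. At $s^\pm$, the total softmax weights of the branches $\{2,\dots,A\}$ and $\{1\}$ are $e^{\pm\zeta}$ and $e^{\mp\zeta}$, up to a factor common to both states. This proves the claims about player $m$.

For $m'$, the mean of the two branch values is the same at $s^+$ and $s^-$. The first branch exceeds the second by $\tau(\Lambda\pm2(1-\theta)z^{(m')}(w))$. Therefore
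$$W^{(m')}(s^\pm)/\tau=\text{const}\pm\chi^\pm\Lambda/2+\chi^\pm(1-\theta)z^{(m')}(w).$$
Subtracting gives the formula. □

**Threshold gadgets.** We chain an even number of relays, alternating between the players and starting with player 1. The output then has $z^{(2)}=0$. In each case of the theorem, we find $M\in(0,z_0]$ and $\epsilon_0$ such that the chain has the following property.

> **(T)** If the input has $|z^{(2)}|\le M/3$, the output has $|z^{(1)}|\le9M/8$. If the input also has $|z^{(1)}|\ge M/12$, the output's $z^{(1)}$ has the same sign and modulus at least $7M/8$.

*Case (a).* Take $\theta=0$ and $\psi(z)=\frac{\gamma\ell}2\tanh z$. Since $\gamma\ell>2$, the map $\psi$ has a unique positive fixed point $M$, and $M<\gamma\ell/2\le z_0$. The iterates of $\psi$ are odd and increasing, and converge to $M$ uniformly on $[M/12,\infty)$. Choose $k$ so that the $2k$-th iterate is within $M/16$ of $M$ on that interval, and use $2k$ relays.

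By (7) and Pinsker's inequality, $\chi^\pm$ is within $\sqrt{2\epsilon_0/\tau}$ of its softmax value. By Lemma 6, each relay applies $\psi$ with error at most $(\gamma\ell/2+M)\sqrt{2\epsilon_0/\tau}$. As $\psi$ is Lipschitz, (T) holds for a small enough constant $\epsilon_0$.

*Case (b).* Take $\theta=1/2$, $\epsilon_0=2c\tau L$ and $M=\frac\gamma2(\ell+\gamma L/2)$. Then $L/16\le M\le z_0$. Use two relays.

We first bound $\beta$. Let $p=1-\pi^{(m)}(1|o_2)$, $H=\mathcal H(\pi^{(m)}(o_2))$ and $\omega=Ae^{-1/(2\tau)}\le A^{1-1/(2c)}$. The gap at $o_2$ gives $p/\tau-H\le2c\ln A$. The Gibbs variational inequality gives $H-p/(2\tau)\le\omega$. Hence
$$0\le\ln A-\beta=p/\tau+\ln\big(1+(A-1)e^{-1/\tau}\big)\le4c\ln A+3\omega.$$
For small $c$ this is at most $\frac1{16}\ln A$, so $\gamma\Lambda/2\in[15M/16,M]$.

Now suppose $z^{(m)}(w)\ge M/12$. At each of $s^\pm$, the softmax policy gives its less likely branch probability at most $e^{-M/12}$. Let $\rho$ be the probability of that branch under $\pi$. By (7) and data processing, $\rho M/12-\ln2\le2cL$. Since $cL\ge1$, we get $\rho\le576c\le1/30$. Thus $\chi^\pm\ge14/15$, and Lemma 6 gives
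$$z^{(m')}_{\rm out}\ge\tfrac78M-\tfrac12|z^{(m')}(w)|.$$
For the first relay the right side is at least $M/12$. For the second relay $z^{(m')}(w)=0$, so its output is at least $7M/8$. For the same reason, that output never exceeds $M$ in modulus, whatever the input. Negative inputs are symmetric. This proves (T).

**The circuit.** Give each node $i$ a threshold gadget, and write $t_i=z^{(1)}(\text{output of }i)/M$. Since $M\le z_0$, we can mix output wires, the reference wire and a zero wire, swapping where needed, to supply these input signals $z^{(1)}$:

- $\frac M3(-1-t_i-t_j)$ to the output node of a NOR gate with inputs $i,j$;
- $\frac M3(t_i+\frac12)$ and $\frac M3(t_i-\frac12)$ to the two output nodes of a PURIFY gate with input $i$.

Only the reference wire contributes to an input's $z^{(2)}$, which is therefore at most $M/3$ in modulus. So (T) applies everywhere, and $|t_i|\le9/8$.

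Decode $t_i\ge7/8$ as 1, $t_i\le-7/8$ as 0, and other values as $\bot$. For NOR, the bracket is at least $3/4$ if both inputs are 0, and at most $-3/4$ if either is 1. For PURIFY, some bracket has modulus at least $1/2$. If the input is a bit, both brackets have the sign of $t_i$ and modulus at least $3/8$. By (T), every gate is satisfied.

**Rationality and mixing.** The game has linear size and uses finitely many real constants, which do not depend on the circuit. Round them to rationals, and mix every transition with the uniform distribution on $\mathcal S$ with a constant weight $\eta$. For small enough changes, every $U^{(m)}_\pi$ moves by at most $\epsilon_0/4$, uniformly in $\pi$ and in the circuit. A pair with gap at most $\epsilon_0/2$ in the new game thus has gap at most $\epsilon_0$ in the old one. The new game is turn-based, with $\mu_{\min}\ge\eta/|\mathcal S|$ and $t_{\rm mix}\le\lceil2/\eta\rceil$. □

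## F Proof of Theorem 4

(a) Let $W=(W^{(1)},W^{(2)})$ be any pair of vectors. At a state $s$ controlled by $m$, let $q$ and $q'$ be the vectors $R^{(m)}+\gamma\mathcal PW^{(m)}$ and $R^{(m')}+\gamma\mathcal PW^{(m')}$, both indexed by $m$'s action. With $x=\sigma(q/\tau)$, joint soft value iteration is
$$W^{(m)}(s)\leftarrow\langle x,q\rangle+\tau\mathcal H(x),\qquad W^{(m')}(s)\leftarrow\langle x,q'\rangle+\tau\ln A.$$
By the soft Bellman equation, its fixed points correspond exactly to the pairs with $G=0$.

The sum $\Sigma=W^{(1)}+W^{(2)}$ is updated to $1+\tau\ln A+\tau\mathcal H(x)+\gamma\langle x,\mathcal P\Sigma\rangle$. So the closed convex set $\{\mathrm{sp}(\Sigma)\le\tau L\}$ is invariant, and it contains zero and all fixed points. We show that the update is a contraction on this set.

Take a direction of supremum norm 1. The derivative of the first update is at most $\gamma$ in modulus. By Cauchy–Schwarz, that of the second is at most $\gamma+\gamma\,\mathrm{sd}_x(q'/\tau)$, where $\mathrm{sd}_x$ is the standard deviation under $x$. Moreover,
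$$q'/\tau=-\ln x+\gamma\mathcal P\Sigma/\tau+\text{const}.$$
The second term has standard deviation at most $\gamma L/2$.

For the first term, let $Z=-\ln x(a)$ with $a\sim x$. The variable $\min\{Z,\ln A\}$ has standard deviation at most $\frac12\ln A$. Also $\mathbb P(Z>\ln A+t)\le e^{-t}$, so $(Z-\ln A)_+$ has second moment at most 2. Altogether,
$$\mathrm{sd}_x(q'/\tau)\le\tfrac12\ln A+\sqrt2+\tfrac12\gamma L=\sqrt2+L/2.$$
The Lipschitz constant is thus at most $\gamma(1+\sqrt2+L/2)<\gamma(5+L)/2\le1$.

(b) For every policy pair, $U^{(1)}-V^{(\tau)}$ is $\tau$ times the expected discounted entropy of player 2, and so lies in $[0,\tau L]$. A deviation by player 1 therefore gains at most $\tau L$ more in $U^{(1)}$ than in $V^{(\tau)}$, where it gains at most $D^{(\tau)}$. Player 2 is symmetric. □
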